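\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{proofclaim}{\noindent{\em Proof of the claim.}}{\hfill$\diamond$\medskip}
\newcommand{\nxt}{\operatorname{next}}

\title{When Agents Break Down, One Bit per Vertex Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Multiagent Path Finding}, a collision-free schedule of length $\ell$ can be ruined by an agent that stalls. Fioravantes, Knop, Melissinos and Opler showed that if every vertex counts its visitors, then the agents can absorb $k$ one-turn malfunctions and finish by turn $\ell+k$. These counters grow with the traffic. We obtain the same guarantee, for every connected graph, every schedule and all $k$ at once, with a single bit per vertex. The agents exchange no messages, and read and write bits only within distance $33$. With range $r\ge 33$, only $O(1+n/r)$ of the $n$ vertices need a bit. For deterministic protocols this is optimal up to a constant factor, already on subcubic trees, and even if unbounded memory cells, messages within range and rerouting are allowed.

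We also determine the range needed when the vertices store nothing and $k$ is known. For deterministic protocols that only insert waits and lose at most $j$ turns to any $j\le k$ malfunctions, it is exactly $\lfloor k/2\rfloor+1$ in the worst case. Throughout, turns are synchronous, the agents know the schedule, a malfunction halts only the motion of an agent, and an agent that stays in place holds up those directly behind it.
\end{abstract}

\section{Introduction}

In \textsc{Multiagent Path Finding} (MAPF), a set of agents must travel through a graph to their targets without colliding. A solution prescribes the position of every agent in every turn, and so it depends on all agents being punctual. If one of them is late, another may enter a corridor ahead of it and block it for good. Replanning is expensive, and halting the whole fleet requires global communication. One would rather let each agent decide from its surroundings whether it may proceed.

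Fioravantes, Knop, Melissinos and Opler~\cite{FKMO} studied this task against an adversary that causes $k$ malfunctions, each of which holds one agent for one turn. Their \textsc{Check Counter Before Moving} (CCBM) protocol executes a schedule of length $\ell$ within $\ell+k$ turns~\cite[Theorem~3]{FKMO}. It equips every vertex with a counter of its visits, which takes $\Theta(\log\ell)$ bits on a busy vertex. Without memory on the vertices, they prove the bound for $k=1$~\cite[Theorem~2]{FKMO}, and they outline an extension to larger $k$ that inspects neighborhoods of radius $k$.

The bound $\ell+k$ cannot be lowered in the worst case, since the adversary may spend all its malfunctions on an agent at distance $\ell$ from its target. What can be lowered is the equipment needed to achieve it. In this work we show that neither the memory of a vertex nor the range of an agent has to grow with any parameter of the instance.

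\subsection{Our Results}

We call a passive memory cell on a vertex a \emph{mark}. A protocol has \emph{range} $r$ if the agents access marks and other agents only within distance $r$. All protocols are deterministic, and the model is specified in Section~\ref{sec:prelim}.

Our main result is Theorem~\ref{thm:main}. On every connected graph, one bit per vertex and range $33$ suffice to execute any feasible schedule within $\ell+k$ turns. The agents do not know $k$ and send no messages. Two bits per vertex bring the range down to $9$. With range $r\ge33$, at most $\max\{2,166n/r\}$ of the $n$ vertices carry a bit. The positions and the initial contents of the marks do not depend on the schedule. Moreover, malfunctions that occur in the same turn cost only one turn together.

The other results show how much of this equipment is necessary. First, there are subcubic trees on which every protocol of range $r$ needs $\Omega(n/r)$ marks (Theorem~\ref{thm:lower}). This holds even if the marks are unbounded, the agents communicate within their range and leave their routes, and the required makespan is only $\ell+O(k+1)$. Hence, for $r\ge33$ and large $n$, the worst-case number of marks is $\Theta(n/r)$.

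Second, suppose that there are no marks and that a bound $k$ on the number of malfunctions is known. Then communication within range $\lfloor k/2\rfloor+1$ suffices to lose at most $j$ turns to any $j\le k$ malfunctions. No smaller range suffices if the agents may only insert waits, and rerouting saves at most one unit of range (Theorem~\ref{thm:clock}). This extends~\cite[Theorem~2]{FKMO} to all $k$, with about half the radius suggested there.

Third, our main protocol looks farther than CCBM, in which an agent accesses only its current and its next vertex. Some widening of this access is unavoidable. Under the access pattern of CCBM, we replace the counter of each vertex $v$ by a mark with $\deg(v)$ states, and we show that $\Delta-1$ states can be necessary in graphs of maximum degree $\Delta$ (Theorem~\ref{thm:arrow}).

\subsection{Related Work}

The closest work is~\cite{FKMO}. Like CCBM, our protocols preserve the order in which the agents visit each vertex. This principle appears in the work of H\"onig et al.~\cite{Honig}, of \v{C}\'ap, Gregoire and Frazzoli~\cite{Cap}, and of Ma, Kumar and Koenig~\cite{Ma}. The last two papers also use the fact that a least advanced agent never has to wait. Lemma~\ref{lem:exec} is a version of their argument, and we do not claim it as new. Their policies obtain the progress of other agents regardless of distance. Salanova, Montijano and Mahulea~\cite{Salanova} enforce visiting orders with a queue of agents at each vertex. Our concern is how little stored information, and how short a range, are enough to enforce such an order.

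Other approaches change the plan. Atzmon et al.~\cite{Atzmon} compute schedules with enough slack to tolerate a bounded delay, and Kottinger et al.~\cite{Kottinger} repair a schedule centrally with as few waits as possible. We accept any feasible schedule and do no planning during its execution.

Several of our tools have relatives in distributed computing. Reusing a label once it can no longer cause confusion is the idea behind bounded time-stamps~\cite{IL,MS}; since we know the schedule in advance, a greedy coloring is enough. Synchronizing a network cluster by cluster goes back to Awerbuch~\cite{Awerbuch}. Single bits held by the vertices of a cluster have been pooled to provide randomness~\cite{GK} and advice~\cite{Balliu}. In our setting the pooled bits must also be rewritten, by agents that act simultaneously and do not see each other.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and let $A$ be a set of agents. A \emph{feasible schedule} of length $\ell$ is a sequence $\sigma=s_0,\dots,s_\ell$ of injective maps from $A$ to $V$ such that $s_{i-1}(a)$ and $s_i(a)$ are always equal or adjacent, and no two agents swap their positions in one turn. Agent $a$ starts at $s_0(a)$ and its target is $s_\ell(a)$. For $1\le i\le\ell$, the pair $(a,i)$ is a \emph{step} of \emph{date} $i$. It is a \emph{wait} if $s_{i-1}(a)=s_i(a)$. Otherwise it is a \emph{move} with \emph{tail} $s_{i-1}(a)$ and \emph{head} $s_i(a)$.

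\paragraph{Protocols.}
Each agent knows $G$, $\sigma$, its identity and the number of the current turn, and has private memory. Some vertices, fixed before the execution, carry marks. A mark changes only when an agent writes to it. In a protocol of \emph{range} $r\ge1$, an agent can read and write the marks within distance $r$ of its position, and can observe and exchange messages with the agents within that distance. A protocol is \emph{silent} if the agents learn nothing except the marks they read and whether their own steps succeed.

A turn has three phases. In the \emph{decision} phase, each agent may request to move to a neighboring vertex. In the \emph{action} phase, the adversary makes any set of agents malfunction. The \emph{stopped} agents form the smallest set that contains the malfunctioning agents, the agents that request no move, and every agent that requests a vertex occupied by a stopped agent. All other agents move. We call this the \emph{blocking rule}; it is how occupied vertices are treated in the proof of~\cite[Theorem~3]{FKMO}. The rule does not prevent swaps, nor two agents from entering the same vertex. That is the task of the protocol. Finally, the \emph{update} phase consists of a constant number of synchronous rounds of reading or writing. Simultaneous writes to the same bit must agree. A malfunctioning agent cannot advance, but it can still read, write and, if the protocol is not silent, communicate.

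An execution is \emph{feasible} if it has no collision and no swap, and all agents eventually remain on their targets. The time from which they do so is its \emph{makespan}. A turn is \emph{faulty} if some agent malfunctions in it. A protocol is \emph{$k$-resilient} if, for every $0\le j\le k$, each execution with $j$ malfunctions is feasible and has makespan at most $\ell+j$. It is \emph{resilient} if it is $k$-resilient for all $k$. In these terms, \cite[Theorem~3]{FKMO} states that CCBM is resilient.

\paragraph{Delay-only protocols.}
As in~\cite{FKMO}, the protocols we design only insert delays into $\sigma$. In such a \emph{delay-only} protocol, agent $a$ has an \emph{index} $x_a$, initially $0$, and stands on $s_{x_a}(a)$. While $x_a<\ell$, it may request its next step $(a,x_a+1)$. A requested wait is performed unless $a$ malfunctions, and a requested move is performed unless $a$ is stopped. Performing a step increases $x_a$ by one. A step that has not been performed is \emph{pending}. We will verify two conditions in each turn.
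\begin{itemize}
\item[(S)] A move is requested only if all moves of smaller date with the same head have been performed.
\item[(L)] If the smallest index is less than $\ell$, then every agent with that index requests its next step.
\end{itemize}

\begin{lemma}\label{lem:exec}
Suppose that (S) and (L) hold in the first $t$ turns of a delay-only execution, and that $f$ of these turns are faulty. Then these turns contain no collision and no swap, and the following hold at their end.
\begin{enumerate}
\item[(i)] If an agent $b$ stands on the head of a pending move $(a,i)$ with $a\ne b$, then $b$ has a pending move of date at most $i$.
\item[(ii)] Every index lies between $\min\{\ell,t-f\}$ and $\min\{\ell,t\}$.
\end{enumerate}
In particular, if (S) and (L) always hold, then an execution with $f$ faulty turns is feasible and has makespan at most $\ell+f$.
\end{lemma}

\begin{proof}
Distinct moves with the same head have distinct dates, and by (S) they are performed in the order of their dates. For (i), let $v$ be the head of $(a,i)$, and let $j$ be the date of the last move performed by $b$, or $0$ if there is none. Then $s_j(b)=v$ and $j<i$. If $b$ had no pending move of date at most $i$, we would have $s_i(b)=v=s_i(a)$, which is impossible. This proves (i), at the end of turn $t$ and at all earlier times.

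By (S), the moves requested in one turn have distinct heads. Together with the blocking rule, this excludes collisions. If requested moves $(a,i)$ and $(b,j)$ formed a swap, then (i) would give $j\le i$ and $i\le j$, so $\sigma$ would contain a swap.

The upper bound in (ii) is clear. For the lower bound, consider a turn that is not faulty and starts with smallest index $\mu<\ell$. Let $M$ be the set of agents of index $\mu$ whose next step is a move. By (L), they all request it. If the head of such a move is occupied by $b$, then $b$ has a pending move of date at most $\mu+1$ by (i), and so $b\in M$. By the minimality of the set of stopped agents, no member of $M$ is stopped. The other agents of index $\mu$ perform their waits. Hence the smallest index increases.
\end{proof}

\section{Too Few Marks}\label{sec:lower}

We start with the obstacle that every protocol faces. An agent that reaches an empty junction has to find out whether its predecessor has already passed or has yet to come. The following instance is a stretched form of~\cite[Example~1]{FKMO}.

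\begin{example}[The fork]
Let $1\le\beta<\alpha<\ell$. The \emph{fork} $F(\alpha,\beta,\ell)$ consists of three paths with a common end $z$: two \emph{legs} of lengths $\alpha$ and $\beta$, and a \emph{corridor} of length $\ell-\beta$. The \emph{depth} of a corridor vertex is its distance from $z$. Agents $a$ and $b$ start at the far ends of the legs of lengths $\alpha$ and $\beta$, respectively. In $\sigma$, both walk to $z$ and then down the corridor without waiting, and they end at depths $\ell-\alpha$ and $\ell-\beta$. Their distance is always at least $\alpha-\beta$. Each starts at distance $\ell$ from its target, so $\sigma$ is optimal.
\end{example}

The protocols in this section need not be silent or delay-only.

\begin{lemma}\label{lem:fork}
Let $r\ge1$, $h\ge0$, $L=r+2h+1$ and $\ell\ge3L$ be integers. Consider an instance on a tree that contains $F(2L,L,\ell)$, attached to the rest of the tree only at $s_0(a)$ and $s_0(b)$. Assume that there is no mark within distance $\ell+r$ of $s_0(a)$, and that no third agent starts within distance $2\ell+r$ of $s_0(a)$. Take a protocol of range $r$ whose execution without malfunctions is feasible and has makespan at most $\ell+h$. If $b$ malfunctions in the first $2L$ turns and there is no other malfunction, then the execution is infeasible or has makespan greater than $3\ell-3L-h$.
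\end{lemma}

\begin{proof}
In any execution, no mark and no third agent comes within the range of $a$ during the first $\ell$ turns.

Consider first the execution without malfunctions. Suppose that after turn $t\le\ell$ one of $a,b$ is at distance $e$ from its planned path, and that the nearest vertex of that path is at distance $y$ from its start. Then $y+e\le t$, and $(\ell-y)+e\le\ell+h-t$ because the agent arrives in time. Its distance from its planned position is therefore $(t-y)+e\le h$. Hence $a$ and $b$ remain at distance at least $L-2h>r$, and $a$ observes nothing during the first $\ell$ turns. Let $w_t$ be its position after turn $t$.

Now consider the execution with malfunctions. The distance between $s_t(a)$ and $s_0(b)$ is $L+|t-2L|$, and after turn $t$ agent $b$ is within distance $\max\{0,t-2L\}$ of $s_0(b)$. So $b$ is at distance at least $L-h>r$ from $w_t$. By induction on $t\le\ell$, agent $a$ again observes nothing, makes the same requests, and stands on $w_t$ after turn $t$.

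Thus, after turn $\ell$, agent $a$ is in the corridor at depth at least $\ell-2L-h\ge1$. Agent $b$ is outside the corridor or at depth at most $\ell-3L<\ell-2L-h$. But $b$ must end deeper than $a$, and it cannot overtake $a$ in the corridor. In a feasible execution, $a$ must therefore return to $z$, which first happens in turn $2\ell-2L-h$ or later. At that moment $b$ is outside the corridor, as swaps are forbidden. It needs more than $\ell-L$ further turns.
\end{proof}

\begin{theorem}\label{thm:lower}
For every integer $c\ge1$ there is an $\varepsilon>0$ with the following property. For every $r\ge1$ and every sufficiently large $n$, there is an $n$-vertex tree of maximum degree $3$ with an optimal schedule, of length $\ell$, such that every protocol of range $r$ that guarantees a feasible execution of makespan at most $\ell+c(k+1)$ under $k$ malfunctions, for all $k\ge0$, uses at least $\varepsilon n/r$ marks. This holds even if the marks and the messages are unbounded and the agents may leave their routes.
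\end{theorem}

\begin{proof}
Put $h=c$, $L=r+2c+1$ and $\ell=(2c+2)L$. Take $m$ copies of $F(2L,L,\ell)$, with agents $a_j,b_j$ in copy $j$. For $j<m$, join $s_0(a_j)$ to $s_0(b_{j+1})$ by a new path of length $2(\ell+r)+1$. The resulting tree has maximum degree $3$ and at most $Cmr$ vertices, where $C$ depends only on $c$. For $n\ge Cr$, choose $m=\lfloor n/(Cr)\rfloor\ge n/(2Cr)$, and attach a path to $s_0(a_m)$ to obtain exactly $n$ vertices.

The balls of radius $\ell+r$ around the vertices $s_0(a_j)$ are disjoint. If there are fewer than $m$ marks, then one of these balls contains none, and Lemma~\ref{lem:fork} applies to its copy. So some execution with $k=2L$ malfunctions is infeasible or has makespan greater than
\[
3\ell-3L-c\ \ge\ \ell+4cL\ \ge\ \ell+c(k+1).\qedhere
\]
\end{proof}

Applying Lemma~\ref{lem:fork} to a single fork with $h=g(0)$ and $\ell$ large also shows the following. Without marks, protocols of a fixed range cannot guarantee makespan $\ell+g(k)$ on all instances, for any function $g\colon\mathbb N\to\mathbb N$.

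\section{Check Clock Before Moving}

When the number of malfunctions is bounded in advance, a large enough range can replace the marks. A predecessor that is out of sight is either far ahead or far behind, and the turn number tells which.

\paragraph{The protocol.}
Let $r=\lfloor k/2\rfloor+1$. At the start of turn $t$, each agent shows its identity and its index to the agents within distance $r$. Waits are always requested. Suppose that the next step of $a$ is a move $(a,i)$ with head $v$. If no move of smaller date has head $v$, then $a$ requests it. Otherwise, let $(b,p)$ be the latest such move.
\begin{enumerate}
\item If $b$ is within distance $r$ of $a$ (possibly $b=a$), then $a$ requests its move if and only if $x_b\ge p$.
\item Otherwise, $a$ requests its move if and only if $\min\{\ell,t-1\}\ge p+r$.
\end{enumerate}

\begin{theorem}\label{thm:clock}
Let $k\ge1$. For every feasible schedule, the above protocol is $k$-resilient, uses no marks and has range $\lfloor k/2\rfloor+1$. Conversely, for each $1\le r\le\lfloor k/2\rfloor$, some fork admits no $k$-resilient delay-only protocol of range $r$ without marks. For $1\le r<\lfloor k/2\rfloor$, this holds even without the restriction to delay-only protocols.
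\end{theorem}

\begin{proof}
Consider an execution with at most $k$ malfunctions, and assume that (S) and (L) hold before turn $t$. Put $y=\min\{\ell,t-1\}$. By Lemma~\ref{lem:exec}, we have $y-k\le x_b\le y$. In the second case of the protocol, $b$ is at distance at least $r$ from $v=s_p(b)$, so $|x_b-p|\ge r$. If $x_b\ge p+r$, then $y\ge p+r$. If $x_b\le p-r$, then $y\le p-r+k<p+r$, because $k<2r$.

So in both cases $a$ requests its move exactly when $(b,p)$ has been performed. By (S) in the earlier turns, all moves with head $v$ and date less than $p$ have then been performed too, which gives (S) in turn $t$. If $a$ has the smallest index, then $p\le i-1=x_a\le x_b$, which gives (L). By Lemma~\ref{lem:exec}, the protocol is $k$-resilient.

For the converse, let $2r\le k$, and take a $k$-resilient delay-only protocol of range $r$ without marks on $F(2r+1,r,2r+2)$. In the absence of malfunctions it must follow $\sigma$, so $a$ never observes $b$ and enters $z$ in turn $2r+1$. Now let $b$ malfunction in the first $2r$ turns. Until the action phase of turn $2r+1$, the agents are again at distance at least $r+1$. Hence $a$ again enters $z$ in that turn. Either it collides with $b$ there, or it is ahead of $b$. In the latter case $b$ never reaches its target, since $a$ cannot go back. This is a contradiction.

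Finally, let $2r+2\le k$, and apply Lemma~\ref{lem:fork} to a single fork with $h=0$, $L=r+1$ and $\ell=3L$. For any protocol that loses no time without malfunctions, some execution with $2L\le k$ malfunctions is infeasible or has makespan greater than $6L>\ell+2L$.
\end{proof}

\section{Check Arrow Before Moving}

From now on $k$ is unknown. Call a protocol \emph{edge-local} if it is silent and delay-only, and each agent accesses only the marks of its current vertex and of the head of its first pending move. This is the access to marks that CCBM uses. Even here counting is unnecessary. Agents that reach a vertex along the same edge are already in the right order, so it is enough to store which edge comes next.

\paragraph{The protocol.}
The mark of $v$ is an \emph{arrow} to a neighbor of $v$. Initially it points to the tail of the first move with head $v$. Waits are always requested. An agent whose next step is a move from $u$ to $v$ requests it if and only if the arrow of $v$ points to $u$. On arriving at $v$, it turns the arrow to the tail of the next move with head $v$. When there is no such move, the arrow is arbitrary.

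\begin{theorem}\label{thm:arrow}
For every feasible schedule, the above protocol is edge-local and resilient, and uses at most $\deg(v)$ states at each vertex $v$. For every $\Delta\ge3$, there is a schedule on a tree of maximum degree $\Delta$ for which every resilient edge-local protocol needs a mark with at least $\Delta-1$ states.
\end{theorem}

\begin{proof}
Assume that (S) and (L) have held so far. Then each arrow points to the tail of the earliest pending move into its vertex, if there is one. If the next step of an agent of smallest index is a move, then it is the earliest pending move with its head. This gives (L).

Suppose that $a$ requests a move $(a,i)$ from $u$ to $v$ and that (S) fails. Then the earliest pending move with head $v$ is some $(b,j)$ with $j<i$ and tail $u$, and necessarily $b\ne a$. Since $a$ occupies $u$, agent $b$ is elsewhere, so it has a pending move with head $u$ and date less than $j$. By Lemma~\ref{lem:exec}(i), agent $a$ has a pending move of date less than $j$, a contradiction. So (S) holds, and Lemma~\ref{lem:exec} shows that the protocol is resilient.

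For the lower bound, let $d=\Delta-1$ and $\ell=4d+1$. Attach $d$ legs and a corridor of length $\ell$ to a vertex $z$. For $1\le j\le d$, agent $a_j$ starts on leg $j$ at distance $4j$ from $z$, and walks to $z$ and down the corridor without waiting. In the absence of malfunctions, a resilient protocol follows this schedule, and $a_j$ can access the mark of $z$ only in turns $4j-1$, $4j$ and $4j+1$. Let $q_j$ be the state of that mark after turn $4j-2$.

Suppose that $q_i=q_j$ with $i<j$. Let $a_i,\dots,a_{j-1}$ malfunction in the first $4j$ turns. The mark of $z$ is still in state $q_i$ after turn $4i-2$, and it is not accessed again before turn $4j-1$. Hence $a_j$ makes the same observations as before and enters $z$ in turn $4j$, ahead of $a_i$. The target of $a_i$ is deeper than that of $a_j$, so $a_i$ never reaches it. Therefore $q_1,\dots,q_d$ are distinct.
\end{proof}

\section{Check Zone Before Moving}

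We now remove the dependence on the degree, and match the bound of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:main}
Let $G$ be a connected graph with $n\ge2$ vertices and let $r\ge33$ be an integer. One can place at most $\max\{2,166n/r\}$ one-bit marks on distinct vertices of $G$, all initially $0$, so that the following holds. For every feasible schedule on $G$, of any length $\ell$, there is a silent delay-only protocol of range $r$, using only these marks, under which every execution with $f$ faulty turns is feasible and has makespan at most $\ell+f$. In particular, $k$ malfunctions lead to makespan at most $\ell+k$, for every $k$.

The same guarantee holds with range $9$ and two bits per vertex. In both cases, the placement and the protocol can be computed in polynomial time.
\end{theorem}

\paragraph{Sketch.}
We divide the graph into zones and let each zone go through the schedule date by date. The current date of a zone is too long to store. However, an agent that knows the date of one zone can recognize that date in an adjacent zone from a short label, whose length is logarithmic in the number of adjacent zones. We choose the zones so that each has enough vertices nearby to hold its label, whatever the degrees are. It remains to change the label as soon as the last move of the current date is made. For this, one extra bit per zone lets the agents that are present but have not moved object to the change. Agents that have not even arrived are detected by watching the labels of the zones they will come from.

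\subsection{Placing the Bits}

Consider a partition of $V$ into \emph{zones}, which need not be connected. Two distinct zones are \emph{adjacent} if an edge joins them, and $\delta(Z)$ is the number of zones adjacent to $Z$. A \emph{layout of range $r$} is such a partition together with a \emph{register} of
\[
w(Z)=1+\lceil\log_2(\delta(Z)+2)\rceil
\]
bits for each zone $Z$. Each bit is located on a vertex and belongs to only one register. Every bit of the register of $Z$ must be within distance $r$ of all vertices of $Z$ and of the zones adjacent to $Z$. The register need not be located inside $Z$.

\begin{lemma}\label{lem:layout}
Every connected graph with at least two vertices has a layout of range $9$ with at most two bits per vertex, and a layout of range $33$ with at most one bit per vertex.
\end{lemma}

\begin{proof}
Let $\rho\in\{1,4\}$. All degrees and distances are taken in the whole graph. While some vertex is unassigned, choose an unassigned vertex $c$ of largest degree, and form a zone $Z$ with \emph{center} $c$ from all unassigned vertices within distance $2\rho$ of $c$. Let $B_Z$ be the ball of radius $\rho$ around $c$, including any vertices assigned earlier. Distinct centers are more than $2\rho$ apart, so these balls are pairwise disjoint.

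Put $s=|Z|$, $d=\deg(c)$ and $m=\lfloor(s+d)/2\rfloor\ge1$. Every vertex of $Z$ has degree at most $d$. Since $s+d\le2m+1$ and $2^m\ge1+m+\binom m2$, we get
\[
\delta(Z)+2\ \le\ sd+2\ \le\ m(m+1)+2\ \le\ 2^{m+1}.
\]
Thus $w(Z)\le m+2$. We will locate the register of $Z$ in $Z\cup B_Z$. Any two vertices of this set are within distance $4\rho$, and the same holds for every zone adjacent to $Z$. So the layout will have range $8\rho+1$.

For $\rho=1$, each vertex gives one bit to the zone that contains it, and one bit to the zone whose ball contains it, if any. Then $Z$ receives $s+d+1\ge2m+1\ge m+2$ bits.

Now let $\rho=4$. If there is only one zone, it needs two bits, and we use any two vertices. Otherwise each center has vertices at distances $2$, $3$ and $4$, so $|B_Z|\ge d+4$. Form a multigraph whose nodes are the zones and one dummy node. Each vertex $v$ contributes one edge. It joins the zone containing $v$ to the zone whose ball contains $v$, or to the dummy node if no ball does. With loops counted twice, $Z$ has degree $s+|B_Z|\ge s+d+4$.

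Every multigraph has an orientation in which the in-degree and the out-degree of each node differ by at most one: pair up the nodes of odd degree by auxiliary edges, and follow an Euler tour in each component. Give the bit of $v$ to the node that its edge points to. Then $Z$ receives at least $\lfloor(s+d+4)/2\rfloor=m+2$ bits, all located in $Z\cup B_Z$.
\end{proof}

\begin{lemma}\label{lem:sparse}
For every integer $r\ge33$, the graph $G$ has a layout of range $r$ with at most one bit per vertex and at most $\max\{2,166n/r\}$ bits in total.
\end{lemma}

\begin{proof}
Let $q=\lfloor(r-33)/134\rfloor$, so that $134q+33\le r\le166(q+1)$. Choose a maximal set $W$ of vertices at pairwise distances greater than $2q$. Assign each vertex to a nearest member of $W$, which is within distance $2q$. This divides $V$ into \emph{cells}.

If $|W|=1$, then $G$ has diameter at most $4q\le r$, and we use a single zone with two bits on any two vertices. Otherwise, the balls of radius $q$ around the members of $W$ are disjoint and have at least $q+1$ vertices each. Hence $|W|\le n/(q+1)\le166n/r$.

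Let $G'$ be the connected graph on $W$ in which two vertices are adjacent when an edge of $G$ joins their cells. Such vertices are within distance $4q+1$ in $G$. Take the layout of range $33$ that Lemma~\ref{lem:layout} gives for $G'$. Replace each zone by the union of its cells, and leave the bits on $W$. Adjacency of zones is unchanged, so we obtain a layout of $G$ of range $2q+33(4q+1)=134q+33\le r$.
\end{proof}

\subsection{Keeping the Dates}

Fix a layout and a feasible schedule $\sigma$. A move \emph{touches} the zone of its tail and the zone of its head. Let $D(Z)$ consist of $\ell+1$ and the dates of all moves that touch $Z$. For $j\in D(Z)$ with $j\le\ell$, let $\nxt_Z(j)$ be the next larger element of $D(Z)$. A date $i$ is \emph{shared} by two distinct zones if some move of date $i$ touches both. A zone $Y\ne Z$ is a \emph{feeder} of $(Z,i)$ if some move of date $i$ has its tail in $Y$ and its head in $Z$.

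\paragraph{The labels.}
For each zone $Z$ we choose $\lambda_Z\colon D(Z)\to\{0,\dots,\delta(Z)+1\}$ such that $\lambda_Z(j)\ne\lambda_Z(i)$ whenever
\begin{itemize}
\item[(C1)] $i=\nxt_Z(j)$, or
\item[(C2)] for some zone $Y$, the date $i$ is the smallest date greater than $j$ that is shared by $Y$ and $Z$.
\end{itemize}
To do so, process the dates $j$ in decreasing order. Each has to avoid the labels of at most $1+\delta(Z)$ later dates, so a label is always available. Afterwards, permute the labels so that $\lambda_Z(\min D(Z))=0$.

The register of $Z$ holds a label and one \emph{veto} bit, and initially all its bits are $0$. For $i\in D(Z)$, we say that $Z$ \emph{shows} $i$ if the stored label is $\lambda_Z(i)$. A zone may show several dates at once.

\paragraph{The protocol.}
Each agent $a$ keeps a date $c_a$, initially $\min D(Y)$ for its starting zone $Y$. In every turn, all agents go through the following five rounds. This includes the agents that malfunction and those that have reached their targets. Rounds 1 and 2 form the decision phase, and Rounds 3--5 form the update phase.

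\begin{enumerate}
\item \emph{Read.} Let $Y$ be the zone of $a$. If $Y$ does not show $c_a$, then $a$ replaces $c_a$ by $\nxt_Y(c_a)$. Suppose that $a$ has a pending move, and that the first one has date $i$ and its head in the zone $Z$, possibly $Z=Y$. For the rest of this turn, that move is called \emph{due} if $c_a=i$, and \emph{cleared} if it is due and $Z$ shows $i$.

\item \emph{Request.} Agent $a$ requests its next step if this step is a wait or a cleared move. The action phase follows.

\item \emph{Veto.} If the move of $a$ was due but has not been performed, then $a$ sets the veto bit of $Y$ to $1$. If that move was also cleared, then $a$ sets the veto bit of $Z$ to $1$ as well.

\item \emph{Inspect.} Agent $a$ applies both of the following rules.
\begin{enumerate}
\item[(a)] Suppose that in this turn $a$ performed a move of date $i$ with its tail in a zone $X$. If $(X,i)$ has no feeder and the veto bit of $X$ is $0$, then $a$ \emph{closes} $(X,i)$.
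\item[(b)] Suppose that the last move performed by $a$, in this turn or earlier, entered its present zone $X$ from another zone and has date $i=c_a$. Then $a$ \emph{ticks} every feeder of $(X,i)$ that shows $i$. It keeps its ticks in private memory until it moves again. If it has ticked all feeders of $(X,i)$ and the veto bit of $X$ is $0$, then $a$ \emph{closes} $(X,i)$.
\end{enumerate}

\item \emph{Write.} If $a$ closed $(X,i)$, then it writes the label $\lambda_X(\nxt_X(i))$ to the register of $X$. It also resets to $0$ every veto bit that it set in Round 3.
\end{enumerate}

The protocol is silent and delay-only. An agent accesses only the registers of the zone in which it stands and of adjacent zones, so the protocol has the range of the layout.

\begin{lemma}\label{lem:zones}
In every execution of this protocol, simultaneous writes agree, and (S) and (L) hold in every turn.
\end{lemma}

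\begin{proof}
Let $\tau_t(Z)$ be the smallest date of a move that touches $Z$ and is pending at the start of turn $t$, or $\ell+1$ if there is none. It is nondecreasing in $t$. We prove the following invariants by induction on $t$.
\begin{itemize}
\item[(I1)] At the start of turn $t$, every zone $Z$ stores the label $\lambda_Z(\tau_t(Z))$, and all veto bits are $0$.
\item[(I2)] No move that touches $Z$ and was performed before turn $t$ has date greater than $\tau_t(Z)$.
\item[(I3)] After Round 1 of turn $t$, every agent $a$ in a zone $Y$ has $c_a=\tau_t(Y)$.
\end{itemize}
They hold for $t=1$. Assume that they hold up to turn $t$, and write $\tau=\tau_t$. The claims below concern turn $t$; by the same proofs, they also hold for all earlier turns.

\begin{claim}\label{cl:label}
If $i=\tau(Y)$ is shared by $Y$ and $Z$, and $Z$ shows $i$ before Round 5, then $\tau(Z)\ge i$.
\end{claim}
\begin{proofclaim}
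Suppose that $j=\tau(Z)<i$. A move that touches both zones and has its date strictly between $j$ and $i$ would have been performed, since its date is less than $\tau(Y)$. This would contradict (I2) for $Z$. So $i$ is the smallest date greater than $j$ shared by $Y$ and $Z$. By (C2) and (I1), the zone $Z$ does not show $i$.
\end{proofclaim}

\begin{claim}\label{cl:cleared}
Let $(a,i)$ be a move that is pending at the start of the turn, with its tail in $Y$ and its head in $Z$. It is due if and only if $\tau(Y)=i$. It is cleared if and only if $\tau(Y)=\tau(Z)=i$.
\end{claim}
\begin{proofclaim}
If the move is due, then $a$ stands in $Y$, and $\tau(Y)=i$ by (I3). Conversely, let $\tau(Y)=i$. The preceding move of $a$, if any, has its head in $Y$ and a smaller date, so it has been performed. Thus $(a,i)$ is the first pending move of $a$, and it is due by (I3).

Now let the move be due. If $\tau(Z)=i$, then it is cleared by (I1). Conversely, let it be cleared. We have $\tau(Z)\le i$ because the move is pending. Equality is immediate if $Z=Y$, and follows from Claim~\ref{cl:label} otherwise.
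\end{proofclaim}

Claim~\ref{cl:cleared} gives (S), since a move is requested only if all moves of smaller date that touch the zone of its head have been performed. It also gives (L). Indeed, if $\mu$ is the smallest index, then all moves of date at most $\mu$ have been performed, so every pending move of date $\mu+1$ is cleared.

Moreover, every move that touches $Z$ and is performed in turn $t$ has date $\tau(Z)$. This proves (I2) for turn $t+1$. Say that a zone $Z$ \emph{finishes} if $\tau(Z)\le\ell$ and no move of date $\tau(Z)$ that touches $Z$ is pending after the action phase. All moves of larger date that touch $Z$ are still pending, so
\begin{equation}\label{eq:advance}
\tau_{t+1}(Z)=
\begin{cases}
\nxt_Z(\tau(Z))&\text{if $Z$ finishes,}\\
\tau(Z)&\text{otherwise.}
\end{cases}
\end{equation}
The next two claims show that the labels change accordingly.

\begin{claim}\label{cl:sound}
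If an agent closes $(X,i)$, then $i=\tau(X)$ and $X$ finishes.
\end{claim}
\begin{proofclaim}
Whenever the opening assumption of rule (a) or (b) holds in a turn $t'\le t$, we have $i=\tau_{t'}(X)$. This follows from Claim~\ref{cl:cleared} if the agent moved in turn $t'$, and from (I3) otherwise. In particular, $i=\tau(X)$.

Next, every feeder $Y$ of $(X,i)$ satisfies $\tau(Y)\ge i$. Under rule (a) there is no feeder. Under rule (b), the agent ticked $Y$ in some turn $t'\le t$, in which $\tau_{t'}(X)=i$ and $Y$ showed $i$. Since $X$ and $Y$ share $i$, Claim~\ref{cl:label} gives $\tau(Y)\ge\tau_{t'}(Y)\ge i$.

Suppose that a move of date $i$ that touches $X$ is still pending after the action phase. If its tail is in $X$, then it was due by Claim~\ref{cl:cleared}. Otherwise its head is in $X$ and its tail is in a feeder $Y$. As the move is pending, $\tau(Y)\le i$. Hence $\tau(Y)=i$, and the move was cleared by Claim~\ref{cl:cleared}. In both cases its agent set the veto bit of $X$ in Round 3, so nobody closes $(X,i)$. This is a contradiction.
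\end{proofclaim}

\begin{claim}\label{cl:complete}
If $X$ finishes, then some agent closes $(X,\tau(X))$.
\end{claim}
\begin{proofclaim}
Put $i=\tau(X)$. By Claim~\ref{cl:cleared}, a veto on $X$ can only come from a move of date $i$ that touches $X$ and is still pending after the action phase. So the veto bit of $X$ is $0$ in Round 4.

Some move of date $i$ that touches $X$ was performed in this turn. If $(X,i)$ has no feeder, then the tail of this move is in $X$, and its agent closes $(X,i)$ by rule (a).

Otherwise, let $t_0\le t$ be the first turn in which a move of date $i$ entered $X$ from another zone, and let $a$ be an agent that performed such a move in turn $t_0$. By Claim~\ref{cl:cleared} and monotonicity, $\tau_{t'}(X)=i$ for all $t_0\le t'\le t$. The later moves of $a$ have dates greater than $i$, so $a$ makes no further move up to turn $t$, and $c_a=i$ throughout. Thus $a$ applies rule (b) to $(X,i)$ in each of the turns $t_0,\dots,t$.

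Let $Y$ be a feeder of $(X,i)$, and take a move of date $i$ from $Y$ to $X$. Since $X$ finishes, this move was performed in some turn $t_1$ with $t_0\le t_1\le t$. By Claim~\ref{cl:cleared}, we have $\tau_{t_1}(Y)=i$. Labels change only in Round 5, so by (I1) the zone $Y$ showed $i$ in Round 4 of turn $t_1$, and $a$ ticked it. Hence $a$ has ticked all feeders by turn $t$, and it closes $(X,i)$.
\end{proofclaim}

By Claim~\ref{cl:sound}, all agents that write the label of $X$ write the same value. A veto bit receives only ones in Round 3 and only zeros in Round 5. So simultaneous writes agree. Claims~\ref{cl:sound} and~\ref{cl:complete} and equation~\eqref{eq:advance} give (I1) for turn $t+1$.

It remains to prove (I3). Let $a$ stand in $Z$ at the end of turn $t$. Then $c_a=\tau_t(Z)$, by (I3) if $a$ did not move and by Claim~\ref{cl:cleared} if it did. By~\eqref{eq:advance}, (I1) and (C1), the zone $Z$ shows $c_a$ at the start of turn $t+1$ exactly when $\tau_{t+1}(Z)=c_a$, and otherwise $\tau_{t+1}(Z)=\nxt_Z(c_a)$. So Round 1 sets $c_a$ to $\tau_{t+1}(Z)$.
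\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the layout of Lemma~\ref{lem:sparse}, or the layout of range $9$ from Lemma~\ref{lem:layout}. Neither depends on the schedule. Run the above protocol on it. By Lemmas~\ref{lem:zones} and~\ref{lem:exec}, every execution with $f$ faulty turns is feasible and has makespan at most $\ell+f$. An execution with $k$ malfunctions has at most $k$ faulty turns. The layouts, the labels and the feeders are obtained by greedy choices, Euler tours and a scan of $\sigma$, all in polynomial time.
\end{proof}

We end with two observations. First, special graphs have better layouts. In a rectangular grid with even side lengths, take the $2\times2$ blocks as zones. Each block has at most four adjacent blocks, so its own four vertices can hold its register. One bit per vertex then suffices with range $4$.

Second, suppose that in $\sigma$ no agent enters a vertex in the turn in which another agent leaves it, as is required in~\cite{Ma}. By Lemma~\ref{lem:exec}(i) and Claim~\ref{cl:cleared}, the head of a cleared move is then always empty. For such schedules the protocol never relies on the blocking rule, and the bits alone coordinate the agents.

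\section{Conclusion}

The guarantee $\ell+k$ of~\cite{FKMO} does not require counters. One bit per vertex and a constant range achieve it on every connected graph. For a range $r\ge33$ and large $n$, the worst-case number of marks is $\Theta(n/r)$. Without marks, $k$-resilient delay-only protocols need range exactly $\lfloor k/2\rfloor+1$ in the worst case.

We have not optimized the constants $9$ and $33$. What is the smallest range at which one bit per vertex is enough? Theorem~\ref{thm:arrow} excludes edge-local protocols, but not those that use the whole neighborhood of an agent. Our main protocol also needs a stalled agent to keep reading and writing. Can the bound $O(1+n/r)$ be achieved when a malfunction switches the agent off entirely?

\end{document}
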